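\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\Box$\bigskip}
\newcommand{\ab}{\bar\alpha}

\begin{document}

\begin{center}
{\Large On Marking Processes to Make Them Finitarily Markovian}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Every stationary ergodic process over a finite alphabet becomes finitarily Markovian when an arbitrarily small fraction of its letters is underlined by a suitable stationary rule. No letter is changed, and apart from rare interventions the marked process moves exactly as a finite order Markov chain. The marks can be placed on line if and only if the conditional probabilities of the process take countably many values. They can be placed finitarily whenever these probabilities are almost surely continuous, but not in general.
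\end{abstract}

\section{Introduction and Statement of Results}

Let $X=\{X_n\}_{n=-\infty}^{\infty}$ be a stationary and ergodic process with values in a finite alphabet $A$. The word process will always have this meaning. A \emph{marking} of $X$ is a binary process
$$
U_n=u(T^nX),
$$
where $T$ is the shift and $u$ is measurable. One may read $U_n=1$ as an instruction to underline the letter $X_n$. The marked process $Z_n=(X_n,U_n)$ is isomorphic to $X$, and $X$ is recovered from it by erasing the underlines.

The marking is \emph{predictable} if $U_0$ is a function of the past $X_{-\infty}^{-1}$. It is \emph{finitary} if almost every realization lies in a cylinder on which $U_0$ is almost surely constant. We use the word finitary in the same sense for other functions of a process, or of its past. Write
$$
p_X(a)=P(X_0=a\,|\,X_{-\infty}^{-1}),\qquad a\in A .
$$

\noindent
{\bf Definition:} A word $w$ of positive probability is a \emph{memory word} for $X$ if $p_X$ is almost surely constant on the set of pasts ending with $w$. The process is \emph{finitarily Markovian} if almost every past ends with a memory word, that is, if $p_X$ is a finitary function of the past. We call $p_X$ \emph{almost surely continuous} if its restriction to some set of probability one is continuous.

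\bigskip
Morvai and Weiss (2003, 2007) gave universal estimators for these classes. Memory words are the contexts of Rissanen (1983); see Ferreira, Gallo and Paccaut (2019) for recent work on chains with variable length memory. Morvai and Weiss (2005) proved that no test decides from the data whether a process is finitarily Markovian. Their proof destroys the property by means of sparse insertions. We ask the opposite question: can sparse side information create the property, while the process itself is left untouched?

The closest published result concerns zero entropy. Kalikow, Katznelson and Weiss (1992) showed that every zero entropy process is isomorphic to a finitarily deterministic one, in which a finite piece of the past determines the next letter. Kalikow (2012) obtained such a generator for every aperiodic transformation, but with infinitely many letters, and in positive entropy the partition has infinite entropy. Kalikow (1990) represented continuous conditional probabilities as mixtures of finite order ones; see also Bushaw, Gunderson and Kalikow (2014). There the length of the look-back is chosen by external randomness, and is not determined by the process.

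The following three processes are not finitarily Markovian, and they behave differently under marking.

\begin{example}\label{ex1}
Toss independent coins whose bias is $1/3$ or $1/4$ according as the orbit of a uniformly chosen point under an irrational rotation is in $[0,1/2)$ or in $[1/2,1)$. The infinite past determines the point, so $p_X$ takes only two values. Both values are possible after every finite word.
\end{example}

\begin{example}\label{ex2}
Let $X$ be the binary process with $p_X(1)=1/4+\sum_{i\ge1}3^{-i}X_{-i}$, cf.\ Doeblin and Fortet (1937). Here $p_X$ is continuous and determines the whole past, so its distribution has no atoms.
\end{example}

\begin{example}\label{ex3}
Choose pairs $(u,m)$ independently, where $u$ is a nonempty binary word and $m\ge1$, with probabilities proportional to $4^{-|u|}m^{-3}$. For each pair write down $m$ copies of $u$. The mean length is finite. The stationary version $X$ of this concatenation is a function of an irreducible positive recurrent Markov chain, and so it is ergodic.
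\end{example}

A periodic process is a Markov chain, so we consider only aperiodic ones. A \emph{transition function of finite order} is a probability vector $q$ on $A$ which depends on finitely many past letters. Our main result says that the two basic examples of finitarily Markovian processes, Markov chains and finitarily deterministic processes, account for every process once a few coin tosses are added.

\begin{theorem}\label{thm1}
For every aperiodic process $X$ and every $\epsilon>0$ there are a transition function $q$ of finite order and a marking $U$ such that $Z=(X,U)$ is finitarily Markovian and the following hold.
\begin{itemize}
\item[(i)] Given $Z_{-\infty}^{-1}$, the variables $X_0$ and $U_0$ are independent, $X_0$ is either determined or has law $q$, and $U_0$ is either determined or a fair coin.
\item[(ii)] With probability greater than $1-\epsilon$, the conditional law of $X_0$ is $q$ and $U_0$ is determined to be $0$. In particular $P(U_0=1)<\epsilon$.
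\end{itemize}
\end{theorem}

The transition function may also be prescribed, and then we can say exactly how often it can be followed.

\begin{theorem}\label{thm2}
Let $X$ be aperiodic with entropy rate less than $\log2$, and let $q$ be any transition function of finite order. Consider the markings for which $Z$ is finitarily Markovian and (i) holds. The supremum, over these, of the probability that $X_0$ has conditional law $q$ is
$$
E\min_{a:\,q(a)>0}\frac{p_X(a)}{q(a)} .
$$
No side information of any kind gives a larger value.
\end{theorem}

For instance, let $X$ be binary and let $q$ be the fair coin. The fraction of the letters which can be turned into exact coin tosses, all other letters being determined, has as its supremum twice the least error probability in guessing $X_0$ from the past.

The marks in Theorem~\ref{thm1} depend on the future. For prediction one wants a recoding which has the same past as $X$, and the next theorem determines when one exists.

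\begin{theorem}\label{thm3}
For an aperiodic process $X$ the following are equivalent.
\begin{itemize}
\item[(a)] Outside a null set, $p_X$ takes countably many values.
\item[(b)] Some stationary coding $Z$ of $X$ is finitarily Markovian and satisfies $\sigma(Z_{-\infty}^0)=\sigma(X_{-\infty}^0)$ modulo null sets.
\item[(c)] For every $\epsilon>0$ there is a predictable marking $U$ with $P(U_0=1)<\epsilon$ such that $(X,U)$ is finitarily Markovian.
\end{itemize}
Whether or not these hold, there is a predictable marking with $P(U_0=1)<\epsilon$ for which $p_{(X,U)}$ is almost surely continuous.
\end{theorem}

Thus Example~\ref{ex1} can be marked on line and Example~\ref{ex2} cannot. The latter can, however, be marked after inspecting only finitely many letters.

\begin{theorem}\label{thm4}
\begin{itemize}
\item[(a)] Let $X$ be aperiodic and let $p_X$ be almost surely continuous. For every $\epsilon>0$ there is a finitary marking $U$ with $P(U_0=1)<\epsilon$ such that $(X,U)$ is finitarily Markovian.
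\item[(b)] The process of Example~\ref{ex3} has positive entropy, but each of its finitary codings which is finitarily Markovian has entropy zero. Hence no finitary marking makes it finitarily Markovian.
\end{itemize}
\end{theorem}

\begin{corollary}
A process is finitarily isomorphic to a finitarily Markovian one if and only if it is finitarily isomorphic to one with almost surely continuous conditional probabilities. In particular, every ergodic $g$-measure with continuous $g$ is finitarily isomorphic to a finitarily Markovian process.
\end{corollary}

\begin{remark}
No rate of continuity and no mixing are assumed here. The corollary covers the ergodic measures in the phase transition of Bramson and Kalikow (1993), the non-Bernoulli example of Kalikow (1990), and the example of Berger, Conache, Johansson and \"Oberg (2023) which is not weakly mixing.
\end{remark}

As a byproduct, the theorem of Morvai and Weiss (2005) has a version in which the law of the underlying process is known completely.

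\begin{corollary}\label{cor2}
Fix any aperiodic process $X$. There are no functions $g_n$ such that, for every marking $U$, the probability $P(g_n(Z_1^n)=YES)$ tends to one if $Z=(X,U)$ is finitarily Markovian and to zero if it is not.
\end{corollary}

\begin{remark}
By the generator theorem of Krieger (1970), Theorem~\ref{thm1} gives a finite, finitarily Markovian generator for every ergodic transformation of finite entropy. In zero entropy $p_X$ is a point mass, so Theorem~\ref{thm3} applies and gives a finitarily deterministic process, as in Kalikow, Katznelson and Weiss (1992).
\end{remark}

\begin{remark}
Our markings depend on the law of $X$, and we give no bound on the length $K$ of the shortest memory word ending the past. Its mean is often necessarily infinite. Indeed, the mutual information between the past and the future of $X$ is at most that of $Z$, which is
$$
\sum_{k\ge0}\left(H(Z_0|Z_{-k}^{-1})-H(Z_0|Z_{-\infty}^{-1})\right)\le EK\cdot\log(2|A|).
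$$
We also leave open an intrinsic description of the processes which admit a finitary marking as in Theorem~\ref{thm4}(a).
\end{remark}

\section{Proofs}

A set of pasts is \emph{basic} if it depends on finitely many coordinates. The time $t$ \emph{visits} a set $R$ of pasts if the past before $t$ belongs to $R$. A marking \emph{vanishes outside} $R$ if it is $0$ at all times which do not visit $R$. For a function of the past, a subscript $t$ denotes its value on the past before $t$. Logarithms are natural, $\delta_b$ is the point mass at $b$, and $\|\cdot\|$ is the $\ell^1$ norm.

\bigskip
\noindent
{\bf Definition:} Let $V$ be a process with alphabet $B$ and entropy rate $h$. A \emph{forecast} for $V$ is a measurable function $Q$ of the past which takes finitely many values, each a probability vector on $B$. Put
$$
\alpha(Q)=1-\min_{b:\,Q(b)>0}\frac{p_V(b)}{Q(b)},\qquad \ab(Q)=E\alpha(Q),
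$$
$$
I(Q)=h-E\big[(1-\alpha(Q))H(Q)\big].
$$

\noindent
Thus $1-\alpha(Q)$ is the largest weight with which $Q$ can occur in a mixture equal to $p_V$. Elementary properties of these quantities are collected in Lemma~\ref{forecasts} in the Appendix.

The first lemma makes a forecast almost exact by overruling it occasionally. The random decisions to overrule are replaced by an entry from a fixed list, and the marks name this entry. The mixture decomposition is that of Kalikow (1990). The list comes from the covering argument of source coding, cf.\ Shannon (1959) and Wyner (1975).

\begin{lemma}\label{cover}
Let $Q$ be a forecast for an aperiodic process $V$, let $R$ be a set of pasts with $I(Q)<P(R)\log2$, and let $\eta>0$. There are a marking $C$ of $V$ vanishing outside $R$, and a forecast $Q'=M\otimes\kappa$ for $(V,C)$, such that
\begin{itemize}
\item $M$ is always either $Q$ or a point mass, and $P(M\ne Q)\le\ab(Q)+\eta$;
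\item $\kappa$ is always either $\delta_0$ or the fair coin, and is $\delta_0$ outside $R$;
\item $\ab(Q')<\eta$.
\end{itemize}
\end{lemma}
{\bf Proof:}
Abbreviate $p_V,\alpha(Q),\ab(Q),I(Q)$ to $p,\alpha,\ab,I$. Let $\theta>0$ be small, with $I+3\theta<P(R)\log2$.

\medskip
\noindent
\emph{The list.}
Since $p\ge(1-\alpha)Q$, we can cut $[0,1]$, measurably in the past, into an interval of length $1-\alpha$ and intervals of lengths $p(b)-(1-\alpha)Q(b)$, $b\in B$. For $s$ in the first interval put $\Phi(s)=Q$, and for $s$ in the interval of $b$ put $\Phi(s)=\delta_b$. Then $\int_0^1\Phi(s)\,ds=p$.

Given $V$, let $\xi_t$ be independent variables with densities
$$
s\mapsto\Phi_t(s)(V_t)/p_t(V_t).
$$
The pair $(V,\xi)$ is stationary and ergodic, being a factor of the product of $V$ with an i.i.d.\ sequence. Under the joint law $\xi_0$ is uniform and independent of $V_{-\infty}^{-1}$, and given these two, $V_0$ has law $\Phi_0(\xi_0)$. Therefore
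$$
E\big[-\log\Phi_0(\xi_0)(V_0)\big]=h-I,\qquad P(\Phi_0(\xi_0)\ne Q_0)\le\ab .
$$
Call $s=(s_0,\dots,s_{n-1})\in[0,1]^n$ a \emph{tape}. Say that it \emph{fits at time} $t$ if
\begin{equation}\label{fit1}
\Big|\sum_{i=0}^{n-1}-\log\Phi_{t+i}(s_i)(V_{t+i})-n(h-I)\Big|\le n\theta
\end{equation}
and
\begin{equation}\label{fit2}
\#\{0\le i<n:\ \Phi_{t+i}(s_i)\ne Q_{t+i}\}\le n(\ab+\theta).
\end{equation}
By the ergodic theorem, with probability tending to one $\xi_0^{n-1}$ fits at time $0$ and
$\sum_{i=0}^{n-1}-\log p_i(V_i)\le n(h+\theta)$.
Under the last inequality, the conditional density of $\xi_0^{n-1}$ given $V$ is at most $e^{n(I+2\theta)}$ at every fitting tape. So, with probability tending to one, the set of tapes which fit at time $0$ has Lebesgue measure at least $\frac12e^{-n(I+2\theta)}$.

Put $m=\lceil n(I+3\theta)/\log2\rceil$ and draw $2^m$ tapes independently and uniformly. The probability that none of them fits tends to zero. Also $\lim m/n<P(R)$. We can therefore fix $n\ge(\log2)/\theta$ and a list of tapes $s^j$, $j\in\{0,1\}^m$, such that with probability at least $1-\theta$ some tape of the list fits at time $0$ and at least $m$ times in $[-n,0)$ visit $R$. Let $J_t$ be the label of the first tape which fits at time $t$, or $0^m$ if there is none.

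\medskip
\noindent
\emph{The marks.}
Take a set $D$ of pasts with $0<P(D)\le\theta/n$. Let $\tau_t\ge0$ be the time elapsed since the last visit to $D$ at or before $t$. Call $t$ \emph{good} if no time in $[t-n,t+n)$ visits $D$, at least $m$ times in $[t-n,t)$ visit $R$, and some tape of the list fits at $t$. The time $0$ fails to be good with probability at most $3\theta$.

The numbers $P(\tau_0=k)$ are nonincreasing in $k$, and the first is $P(D)$. Hence $P(\tau_0\equiv i \bmod n)\ge(1-\theta)/n$ for every $i$. By averaging, there is an $i$ with
\begin{equation}\label{goodblocks}
nP(\tau_0\equiv i\bmod n,\ 0\mbox{ is good})\ge1-4\theta .
\end{equation}
Let $\ell_t\in\{0,\dots,n-1\}$ be the residue of $\tau_t-i$, and put $b_t=t-\ell_t$.

Call $t$ a \emph{slot} if it visits $R$ and the number $r$ of visits to $R$ in $[b_t,t)$ is less than $m$. At a slot, let $C_t$ be digit number $r+1$ of $J_{b_t+n}$ and let $\kappa_t$ be the fair coin. At all other times let $C_t=0$ and $\kappa_t=\delta_0$. If $[b_t-n,b_t)$ contains exactly $m$ slots and $j$ is the word written in them, put $M_t=\Phi_t(s^j_{\ell_t})$. Otherwise put $M_t=Q_t$. Then $C$ is a marking of $V$ and $Q'=M\otimes\kappa$ is a forecast for $(V,C)$.

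\medskip
\noindent
\emph{The error.}
If $t$ is good and $\ell_t=0$, call $[t,t+n)$ a \emph{good block}. Good blocks are disjoint, and by (\ref{goodblocks}) the time $0$ lies in one with probability at least $1-4\theta$. A good block contains at most $m$ slots, and on it $M$ follows the fitting tape $s^{J_t}$. So (\ref{fit2}) gives $P(M\ne Q)\le\ab+5\theta$.

Let $\tilde Q$ be the mixture of $Q'$, with weight $1-\theta$, and of the uniform vector on $B\times\{0,1\}$. By (\ref{fit1}), the sum of $-\log\tilde Q_t(V_t,C_t)$ over a good block is at most
$$
n(h-I+\theta)+m\log2-n\log(1-\theta)\le n\big(h+5\theta-\log(1-\theta)\big).
$$
Every single term is at most $\log(2|B|/\theta)$. Consequently
$$
E\big[-\log\tilde Q_0(V_0,C_0)\big]-h\le5\theta-\log(1-\theta)+4\theta\log(2|B|/\theta).
$$
Since $C$ is a function of $V$, the process $(V,C)$ has entropy rate $h$. The left side is therefore the expected relative entropy of $p_{(V,C)}$ with respect to $\tilde Q$. By Pinsker's inequality $E\|p_{(V,C)}-Q'\|\to0$ as $\theta\to0$. The positive entries of $Q'$ have a lower bound which does not depend on $\theta$, so $\ab(Q')\to0$ by Lemma~\ref{forecasts}(a). \qed

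The next lemma makes given functions of the past finitary. Each level of marks guarantees an approximation to these functions and to the lower levels. A hierarchy of this general kind is also the basis of Kalikow, Katznelson and Weiss (1992) and Kalikow (2012). To keep our marks predictable, we let each guarantee cover all possible continuations.

\begin{lemma}\label{certify}
Let $Y$ be a process, and let $S_1,S_2,\dots$ be disjoint basic sets of positive probability. Suppose that the index of the set containing the past, taken to be $0$ if there is none, is finitary. Let $\varphi_1,\varphi_2,\dots$ be finite valued functions of the past. There is a predictable marking $F$, vanishing outside $\bigcup S_j$, such that $F_0$ and every $\varphi_i$ are finitary functions of the past of $(Y,F)$.
\end{lemma}
{\bf Proof:}
Let $\nu$ be the law of the past, and let $P(v|x)$ be the probability that the past $x$ is continued by the word $v$. For every set $E$ of pasts,
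$$
\nu(E)\ge\int P(v|x)\,1_E(xv)\,d\nu(x).
$$
So for fixed $v$ the finite measure $E\mapsto\nu\{x:P(v|x)>0,\ xv\in E\}$ is absolutely continuous with respect to $\nu$.

Choose $n_j$ so that, with probability at least $1-2^{-j}$, some time in $[-n_j,0)$ visits $S_j$. We define binary functions $f_1,f_2,\dots$ of the past by induction. Given $f_1,\dots,f_{j-1}$, take a function $\psi_j$ of finitely many past letters, and put
$$
E_j=\{\psi_j\ne(\varphi_1,\dots,\varphi_j,f_1,\dots,f_{j-1})\}.
$$
Let $f_j(x)=1$ if there is a word $v$ with $1\le|v|\le n_j$, $P(v|x)>0$ and $xv\in E_j$, and let $f_j(x)=0$ otherwise. We can make $\nu(E_j)$ as small as we please. By absolute continuity we may thus arrange that $\nu(f_j=1)<2^{-j}/n_j$. Set $F_0=f_j$ on $S_j$, and $F_0=0$ outside $\bigcup S_j$.

Say that level $j$ is \emph{certified} if some $t\in[-n_j,0)$ visits $S_j$ and has $F_t=0$. This is a basic set of pasts of $(Y,F)$, with probability at least $1-2^{1-j}$. On it the past of $Y$ is almost surely outside $E_j$, because the word $Y_t^{-1}$ that was actually observed almost surely has positive conditional probability. Then $\psi_j$ gives the true values of $\varphi_1,\dots,\varphi_j,f_1,\dots,f_{j-1}$.

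By the Borel--Cantelli lemma, almost surely all large levels are certified. Hence every $\varphi_i$ and every $f_i$ is finitary. Since the index of the set $S_j$ is finitary, so is $F_0$. \qed

\begin{lemma}\label{main}
Let $X$ be aperiodic, let $q$ be a transition function of finite order, let $R$ be a basic set with $I(q)<P(R)\log2$, and let $\epsilon>0$. There is a marking $U$ vanishing outside $R$ such that $Z=(X,U)$ is finitarily Markovian and satisfies (i) of Theorem~\ref{thm1}, and such that the conditional law of $X_0$ differs from $q$ with probability at most $\ab(q)+\epsilon$.
\end{lemma}
{\bf Proof:}
By Lemma~\ref{room}(a) in the Appendix, $R$ contains disjoint basic sets $R_1,S_1,R_2,S_2,\dots$ of positive probability, with finitary index, such that $I(q)<P(R_1)\log2$.

Start with $Y^0=X$ and $Q^0=q$. Apply Lemma~\ref{cover} to $Y^{j-1},Q^{j-1},R_j$ and $\eta_j$, and call the results $Y^j=(Y^{j-1},C^j)$ and $Q^j=M^j\otimes\kappa^j$. Here $\eta_j\le\epsilon2^{-j-1}$ is taken so small that Lemma~\ref{forecasts}(b), for an alphabet of $2^j|A|$ letters, gives $I(Q^j)<P(R_{j+1})\log2$. The induction can then continue.

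Every $Q^j$ is a product. Its first factor is $q$ or a point mass. Its factor for $C^i$ is a point mass or a fair coin, the latter only on $R_i$. Let $\bar Q^j$ be its image under $(a,c_1,\dots,c_j)\mapsto(a,\max c_i)$, and put $\bar Q^0=q\otimes\delta_0$. The sets $R_i$ are disjoint, so $\bar Q^j$ has the form required in (i).

We have $\bar Q^j=\bar Q^{j-1}$ unless $M^j\ne Q^{j-1}$ or the past is in $R_j$. These events have summable probabilities. So almost surely $\bar Q^j$ is eventually equal to a vector $\bar Q$, which takes finitely many values. The first factor of $\bar Q$ differs from $q$ with probability at most
$$
\sum_{j\ge1}\big(\ab(Q^{j-1})+\eta_j\big)\le\ab(q)+\epsilon .
$$
Put $C=\sum_jC^j$ and $Y=(X,C)$. Since $E\|p_{Y^j}-Q^j\|\le2\eta_j\to0$, Lemma~\ref{room}(b) shows that $p_Y=\bar Q$.

Now apply Lemma~\ref{certify} to $Y$, with the sets $S_j$ and with all $\varphi_i$ equal to $\bar Q$. Put $U=C+F$. The two summands are recovered from $U_t$ and the finitary index of the past of $X$ before $t$. Hence the pasts of $Z$, of $(Y,F)$ and of $Y$ generate the same $\sigma$-algebra, and a finitary function of the past of $(Y,F)$ is a finitary function of the past of $Z$.

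Outside $\bigcup S_j$ we have $p_Z=\bar Q$. On $\bigcup S_j$ the second factor of $\bar Q$ is $\delta_0$, and $p_Z$ is obtained by replacing it with $\delta_{F_0}$. So $p_Z$ is finitary and has the stated properties. \qed

\noindent
{\bf Proof of Theorem~\ref{thm1}:}
Take a basic set $R$ with $0<P(R)<\epsilon/3$. By Lemma~\ref{forecasts} there is a $q$ of finite order with $\ab(q)<\epsilon/3$ and $I(q)<P(R)\log2$. Apply Lemma~\ref{main} with $\epsilon/3$. \qed

\noindent
{\bf Proof of Theorem~\ref{thm2}:}
Here $I(q)\le h<\log2$. Lemma~\ref{main}, with $R$ the set of all pasts, shows that the supremum is at least $1-\ab(q)$, which is the stated value.

For the converse, let $\cal G$ be any $\sigma$-algebra containing the past of $X$, possibly on a larger probability space. Let $G\in\cal G$ be an event on which $X_0$ has law $q$ given $\cal G$. Conditioning on the past of $X$ gives $p_X\ge P(G|X_{-\infty}^{-1})\,q$. Therefore $P(G|X_{-\infty}^{-1})\le1-\alpha(q)$. \qed

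\noindent
{\bf Proof of Theorem~\ref{thm3}:}
Use Lemma~\ref{room}(a) to find sets $S_j$ as in Lemma~\ref{certify}, with total probability less than $\epsilon$. For a predictable marking $F$ we have $p_{(X,F)}=p_X\otimes\delta_{F_0}$.

If (a) holds, apply Lemma~\ref{certify} with $\varphi_i$ the indicator that $p_X$ takes its $i$-th value. Then $p_X$ and $F_0$ are finitary functions of the past of $(X,F)$, which gives (c). For an arbitrary $X$, let $\varphi_i$ consist of the first $i$ binary digits of all the entries of $p_X$. After a null set is discarded, $F_0$ and all the $\varphi_i$ are locally constant. This proves the last assertion.

Clearly (c) implies (b). If (b) holds, then $X$ and $Z$ have the same past, and $X_0$ is a function of this past and of $Z_0$. Each entry of $p_X$ is thus a sum of entries of $p_Z$, and (a) follows. \qed

The proof of Theorem~\ref{thm4} needs a different construction, because the guarantees of Lemma~\ref{certify} depend on the infinite past. We let each mark announce the outcome of a fair bet which is settled in finite time. Bets are settled by the interval algorithm of Han and Hoshi (1997). Taking the randomness of a latent choice from the data themselves is the idea of bits-back coding, cf.\ Frey and Hinton (1997). Passing unfinished work to ever rarer levels follows Keane and Smorodinsky (1979).

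\begin{lemma}\label{bets}
Let $Y$ be aperiodic, with $p=p_Y$ almost surely continuous. Let $G$ and $R$ be disjoint basic sets with $P(R)>0$, and suppose that on $G$ the vector $p$ is a function of finitely many past letters. For $0<\eta<1$ there is a finitary marking $W$, vanishing outside $R$, such that $Y'=(Y,W)$ has the following properties.
\begin{itemize}
\item $p_{Y'}$ is almost surely continuous.
\item $p_{Y'}=p\otimes\delta_0$ on $G$.
\item With probability greater than $1-\eta$, the past of $Y'$ ends with a memory word.
\end{itemize}
\end{lemma}
{\bf Proof:}
Suppose first that $p$ is almost surely a point mass outside $G$. It then takes finitely many values and is almost surely continuous, so it is finitary, and $W=0$ will do.

Otherwise, continuity provides $c>0$ and a basic set $L$ disjoint from $G$, with $0<P(L)<\eta/5$, on which $\max_bp(b)\le1-c$ almost surely. Make the following choices, in this order.
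\begin{itemize}
\item Disjoint basic sets $L_1,L_2,\dots\subset L$ of positive probability, with finitary index.
\item A basic set $\Sigma\subset R$ with $0<P(\Sigma)<\min\{cP(L_1),\eta/5\}$.
\item An integer $n$ such that some time in $[-n,0)$ visits $\Sigma$ with probability greater than $1-\eta/5$.
\item The number $\theta_0=\eta/(10n)$, and $0<\theta_1<1$ with $(1-\theta_1)^n>1-\theta_0$.
\item A forecast $Q$ of finite order, equal to $p$ on $G$, with $P(\alpha(Q)>\theta_1)<\eta/(5n)$. It exists by Lemma~\ref{forecasts}(c).
\end{itemize}
A number $\theta\in(\theta_0,2\theta_0)$ and integers $n=m_0<m_1<m_2<\cdots$ will be chosen below.

\medskip
\noindent
\emph{The bets.}
A bet starts at every time $s$ which visits $\Sigma$. Its age at time $t$ is $t-s$. It has a value $\pi_s(t)\in[0,1]$ for $t\ge s$, with $\pi_s(s)=1-\theta$, and it is \emph{open} while its value is strictly between $0$ and $1$.

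At each time $t$ at most one open bet moves, and the past before $t$ decides which. A move from the value $\pi$ is specified by a vector $\rho$ with $0\le\rho\le p_t$ and $\sum_b\rho(b)=\pi$. The new value is $\rho(Y_t)/p_t(Y_t)$. Thus every $\pi_s$ is a martingale in the filtration of $Y$. There are two kinds of move.
\begin{itemize}
\item Suppose that $t$ does not visit $L$. Consider the youngest bet with age in $[1,n]$, if there is one. If it is open, and its value satisfies
\begin{equation}\label{check}
\pi Q_t(b)<p_t(b)\quad\mbox{whenever }Q_t(b)>0,
\end{equation}
then it moves with $\rho=\pi Q_t$.
\item Suppose that $t$ visits $L_i$. The youngest open bet with age in $(m_{i-1},m_i]$, if there is one, moves with
$$
\rho(b)=\min\Big\{p_t(b),\ \Big(\pi-\sum_{b'<b}p_t(b')\Big)^+\Big\},
$$
for a fixed order on the alphabet.
\end{itemize}
In a move of the second kind at most one letter leaves the bet open. Such a move therefore closes the bet with conditional probability at least $c$. The history of a bet up to a given time involves only the finitely many bets started after it, so the rules are not circular.

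\medskip
\noindent
\emph{Choice of $\theta$.}
The rules compare the value $\pi$ of an open bet with the numbers $p_t(b)/Q_t(b)$ and with partial sums of $p_t$. This value has the form $a(1-\theta)-a'$ with $a>0$, where $a$ and $a'$ depend only on $Y$ and on the list of moves the bet has made. There are countably many possible lists. So for each realization only countably many $\theta$ can produce equality in one of the comparisons. By Fubini's theorem we can fix $\theta$ such that almost surely no equality occurs, whatever the $m_i$ may be.

It follows, by induction over the finitely many times and bets involved, that the value of a bet at a given time is an almost surely continuous function of the letters up to that time. It also follows that the results of the comparisons, and hence the identity of the bet which moves, are finitary functions of these letters. For the identity we use that the index of $L_i$ is finitary and that only ages up to $m_i$ matter on $L_i$.

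\medskip
\noindent
\emph{Choice of the $m_i$.}
Let $d_i$ be the probability that a bet starts at time $0$ and is still open after its move, if any, at age $m_i$. We arrange that
$$
d_i<\min\{cP(L_{i+1}),2^{-i}\}.
$$
This holds for $i=0$, since $d_0\le P(\Sigma)$. Suppose that it holds for $i-1$, and provisionally take $m_i=\infty$. A bet which is open at age $m_{i-1}$ makes on average at most $1/c$ further moves. By stationarity, the probability that time $0$ visits $L_i$ and some bet moves then is at most $d_{i-1}/c<P(L_i)$.

If bets stayed open forever with positive probability, ergodicity would supply such bets in the remote past. Some bet would then move at every visit to $L_i$, contradicting the last inequality. So all bets close. Older bets have no influence on younger ones, and thus a finite $m_i$ does not alter the history of any bet up to age $m_i$. A large finite $m_i$ gives the required bound on $d_i$.

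Since $d_i\to0$, every bet almost surely closes. Put $W_s=1$ if a bet starts at $s$ and closes with value $0$, and $W_s=0$ otherwise. This marking is finitary, because $W_s$ is settled by finitely many finitary decisions.

\medskip
\noindent
\emph{The conditional probabilities.}
If no bet starts at $s$, put $\pi_s\equiv1$. Write $\pi_s^0=\pi_s$ and $\pi_s^1=1-\pi_s$. Only one bet, chosen predictably, moves at a time. Hence for any binary word $w_{-N}^t$ the product $\prod_{s=-N}^t\pi_s^{w_s}(t')$, $t'\ge t$, is a bounded martingale. Its limit is the indicator of $W_{-N}^t=w_{-N}^t$. Therefore
$$
P(W_{-N}^t=w_{-N}^t\,|\,Y_{-\infty}^t)=\prod_{s=-N}^t\pi_s^{w_s}(t).
$$
Use this for $t=-1$ and $t=0$, apply Bayes' rule, and let $N\to\infty$. Let $\kappa$ be $(1-\theta,\theta)$ on $\Sigma$ and $\delta_0$ elsewhere. If no bet moves at time $0$, we obtain $p_{Y'}=p\otimes\kappa$. If the bet started at $s$ moves, from the value $\pi$ and with the vector $\rho$, we obtain
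\begin{equation}\label{bayes}
p_{Y'}=\frac{\rho}{\pi}\otimes\kappa\quad\mbox{if }W_s=0,
\qquad
p_{Y'}=\frac{p-\rho}{1-\pi}\otimes\kappa\quad\mbox{if }W_s=1.
\end{equation}
These formulas show that $p_{Y'}$ is almost surely continuous. On $G$ no bet starts, and the only possible move has $\rho=\pi p$. So $p_{Y'}=p\otimes\delta_0$ there.

Finally, let $E$ be the event that time $0$ does not visit $\Sigma$, that a move of the first kind is made at time $0$, and that the mark of the moving bet is $0$. This event is finitary in the past of $Y'$, and on it $p_{Y'}=Q\otimes\delta_0$ by (\ref{bayes}). So almost every past in $E$ ends with a memory word.

Consider the following five events, each of probability less than $\eta/5$: time $0$ visits $L$; time $0$ visits $\Sigma$; no time in $[-n,0)$ visits $\Sigma$; some $s\in[-n,0)$ has $W_s=1$; some $t\in(-n,0]$ has $\alpha(Q)_t>\theta_1$. For the fourth we use $P(W_s=1)=\theta P(\Sigma)$. If none of them occurs, then just before time $0$ the youngest bet almost surely has a value $\pi$ with
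$$
0<\pi\le(1-\theta)(1-\theta_1)^{-(n-1)}<1-\theta_1 .
$$
Then (\ref{check}) holds at time $0$, and $E$ occurs. Hence $P(E)>1-\eta$. \qed

\noindent
{\bf Proof of Theorem~\ref{thm4}:}
(a) Take $O_0\supset O_1\supset\cdots$ and $R_j=O_{j-1}\setminus O_j$ from Lemma~\ref{room}(a), with $P(O_0)<\epsilon$. Start with $Y^0=X$ and $G_0=\emptyset$.

Suppose that $Y^{j-1}$ has almost surely continuous conditional probabilities, which on a basic set $G_{j-1}$ disjoint from $O_{j-1}$ depend on finitely many past letters. Apply Lemma~\ref{bets} with $G_{j-1}$, $R_j$ and $\eta=2^{-j}$, and let $Y^j=(Y^{j-1},W^j)$ be the result. Finitely many memory words of $Y^j$ cover a set of pasts of probability greater than $1-2^{-j}$. Add this set to $G_{j-1}$ and remove $O_j$, to get $G_j$. Then $G_j\supset G_{j-1}$, the induction continues, and $P(G_j)\to1$.

Put $U=\sum_jW^j$ and $Z=(X,U)$. Each $W^j$ is a composition of finitary codings of $X$, and the index of $R_j$ is finitary. So $U$ is finitary, and it vanishes outside $O_0$. On $G_j$ all later steps merely multiply $p_{Y^j}$ by factors $\delta_0$. By Lemma~\ref{room}(b), $G_j$ is a basic set of pasts of $Z$, and on it $p_Z$ is the image of $p_{Y^j}$, a function of finitely many past letters of $Z$. Hence $Z$ is finitarily Markovian.

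\medskip
\noindent
(b) Condition on the boundaries between the words $u^m$, and on all of these words which have length greater than one. The remaining letters are independent fair bits and have positive density. So $X$ has positive entropy.

Suppose that $Z$ is a finitary coding of $X$ which is finitarily Markovian and has positive entropy. Then some memory word $w$ is followed by some letter $a$ with a conditional probability $\lambda\in(0,1)$. The event $\{Z_{-|w|}^0=wa\}$ contains, up to a null set, a cylinder $\{X_{-r}^r=u\}$ of positive probability.

The probability of seeing $u^m$ in $X$ at a given place is at least $c_um^{-3}$, with $c_u>0$. On that event $wa$ ends at $m$ prescribed distinct times in $Z$. Conditioning successively on the past before each of these times bounds the probability of this by $\lambda^m$. For large $m$ we have a contradiction. (Exponential estimates are a known obstruction to finitary coding; see Marton and Shields (1994) and Gabor (2019).) \qed

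\noindent
{\bf Proof of Corollary~\ref{cor2}:}
The markings of $X$ form a complete metric space under the distance $P(U_0\ne U'_0)$, and $P(g_n(Z_1^n)=YES)$ is continuous on this space. A pointwise limit of continuous functions has a point of continuity. It is therefore enough to show that the markings giving finitarily Markovian processes are dense and have dense complement.

Let $U^0$ be a marking and let $R$ be a basic set of pasts of $X$ with small positive probability. Let $U^1$ be $U^0$ with its marks erased at the visits to $R$. By Lemmas~\ref{main} and~\ref{forecasts}, the process $(X,U^1)$ has a marking $U^2$, vanishing outside $R$, such that $(X,U^1,U^2)$ is finitarily Markovian. This process and $(X,U^1+U^2)$ are computed from each other using the present and finitely many past letters. So the latter is finitarily Markovian too, and $U^1+U^2$ is within $P(R)$ of $U^0$.

For a word $w$ and an integer $i\ge1$, let ${\cal K}(w,i)$ consist of the markings for which $w$ is a memory word of probability at least $1/i$. This set is closed, since the memory property is expressed by the equations $P(ywz)P(w)=P(yw)P(wz)$ for all words $y$ and letters $z$. We show that it is nowhere dense; Baire's theorem then finishes the proof.

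Let $U\in{\cal K}(w,i)$, and choose $b$ with $P(U_0=b\,|\,w)<1$. By aperiodicity, almost every past of $X$ lies in cylinders $E$ of arbitrarily small probability which cannot be visited twice within $|w|+1$ consecutive times. Take such an $E$ meeting the event that the past of $Z$ ends with $w$ in positive probability. Let $U'$ be $b$ at the visits to $E$ and $U$ elsewhere.

On that intersection the past of $(X,U')$ still ends with $w$, and it determines that $U'_0=b$. But if $P(E)$ is small, the probability of $U'_0=b$ given only $w$ is still less than one. So $U'\notin{\cal K}(w,i)$. \qed

\section{Appendix}

Here are the two routine lemmas used above.

\begin{lemma}\label{forecasts}
Let $Q$ be a forecast for a process $V$ with alphabet $B$.
\begin{itemize}
\item[(a)] We have $\|p_V-Q\|\le2\alpha(Q)$. If all positive entries of $Q$ are at least $c$, then $\alpha(Q)\le\|p_V-Q\|/c$.
\item[(b)] With $H_2$ the binary entropy function, $0\le I(Q)\le\ab(Q)\log|B|+H_2(\ab(Q))$.
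\item[(c)] There are forecasts of finite order for which $\ab$ is arbitrarily small.
\end{itemize}
\end{lemma}
{\bf Proof:}
Write $p_V=(1-\alpha)Q+\alpha r$, with $r$ a probability vector. This gives the first inequality in (a), and the second follows from the definition of $\alpha$. The usual bounds for the entropy of a mixture are
$$
(1-\alpha)H(Q)\le H(p_V)\le(1-\alpha)H(Q)+\alpha\log|B|+H_2(\alpha).
$$
Taking expectations and using the concavity of $H_2$ proves (b).

For (c), let $p^k=P(V_0\in\cdot\,|V_{-k}^{-1})$ and $0<c<1/|B|$. Delete the entries of $p^k$ which are less than $c$, and normalize. The resulting forecast has
$$
\alpha\le|B|c+\|p_V-p^k\|/c .
$$
First take $c$ small, and then take $k$ large, using martingale convergence. \qed

\begin{lemma}\label{room}
Let $X$ be aperiodic.
\begin{itemize}
\item[(a)] Every basic set $O_0$ of positive probability contains basic sets $O_1\supset O_2\supset\cdots$ such that $P(O_j)\to0$ and all the sets $R_j=O_{j-1}\setminus O_j$ have positive probability. The probability of $O_1$ may be taken arbitrarily small. The index of the set $R_j$ containing the past is finitary.
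\item[(b)] Let $R_1,R_2,\dots$ be any disjoint basic sets, and let $C^j$ be markings vanishing outside $R_j$. Put $Y^j=(X,C^1,\dots,C^j)$ and $Z=(X,\sum_jC^j)$. Then $Y^j_0$ is a function of finitely many $Z_t$ with $t\le0$, and $p_Z$ is the limit in $L^1$ of the images of $p_{Y^j}$ under $(a,c_1,\dots,c_j)\mapsto(a,\max c_i)$.
\end{itemize}
\end{lemma}
{\bf Proof:}
A past of positive probability would be periodic, by recurrence, and then $X$ would be periodic, by ergodicity. So the law of the past has no atoms, and every basic set of positive probability contains a cylinder of arbitrarily small positive probability. This gives the sets $O_j$. Almost every past lies outside some $O_j$, and then finitely many of its letters decide the index.

For (b), note that $C^j_t$ is the mark of $Z_t$ if $t$ visits $R_j$, and is $0$ otherwise. This proves the first assertion. It also shows that the $\sigma$-algebras generated by the pasts of $Y^j$ increase to the one generated by the past of $Z$. The mark of $Z_0$ differs from $\max_{i\le j}C^i_0$ with probability at most $\sum_{i>j}P(R_i)$, which tends to zero. The second assertion now follows from martingale convergence. \qed

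\end{document}
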